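# Anytime many-armed bandits without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether an anytime strategy for the many-armed bandit needs to count. We study finite automata that have no clock and are fixed once for all horizons. The answer depends on how many arms the automaton can hold.

With one arm, every automaton is matched, up to a constant factor, by a rule that discards its arm after $k$ successive failures. For uniform reward probabilities the best regret is then $\Theta(\sqrt N\log N)$, reached at $k=2$.

With two arms, a deterministic automaton with seven states has the optimal regret $O(\sqrt N)$. Larger automata reach $(2+\eta)\sqrt N$ for any $\eta>0$, which matches the best published anytime guarantee with unlimited memory. Two arms also give the optimal order, at every horizon, for every distribution satisfying a doubling condition.

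When the reward probabilities are uniform on $[0,\epsilon]$ with $\epsilon<1$, all automata have linear regret.

## 1 Introduction

In the denumerable-armed bandit of Berry *et al.* (1997), a player has an endless supply of Bernoulli arms whose unknown reward probabilities are i.i.d. If these are uniform on $[0,1]$, the smallest expected number of failures in $N$ steps is of order $\sqrt N$. Teytaud, Gelly & Sebag (2007) introduced the *anytime* problem, in which $N$ is unknown. They also distinguished an *easy* setting, where good arms almost never fail, from a *difficult* one.

Their anytime strategies, and later ones, replace the unknown horizon by the elapsed time $t$. This looks unavoidable. An arm is good enough at time $t$ when its failure probability is below about $t^{-1/2}$, so the player must become more demanding at the right speed, forever. Among the strategies they review, only the $k$-failure strategy is both horizon-free and of bounded memory, and the bound quoted for it is $O(N/\log N)$.

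This raises the question studied here: **how small can the regret of one fixed finite automaton be, over all horizons?** For uniform reward probabilities the answer is in Table 1.

| Reward probabilities | One arm held | Two or more arms held |
|---|---|---|
| Uniform on $[0,1]$ | $\Theta(\sqrt N\log N)$ | $\Theta(\sqrt N)$, with constant $2+\eta$ attainable |
| Uniform on $[0,\epsilon]$, $\epsilon<1$ | $\Theta(N)$ | $\Theta(N)$ |

*Table 1: Best regret of a finite automaton.*

The first contribution settles the one-arm case for every easy distribution. It starts from a difference of wording. The $k$-failure strategy of Berry *et al.* counts failures *in total*, whereas that of Teytaud *et al.* counts *successive* failures. We show that the second family contains an order-optimal one-arm automaton, whatever the number of states allowed. For power-law tails, however, this automaton always misses the unrestricted optimal rate, by a logarithm or by a power of $N$.

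The second and main contribution is that holding one more arm removes the loss. The retained arm serves as the clock. Its failures trigger exploration, so exploration slows down as the arm improves.

Section 2 reviews earlier work and defines the model. Section 3 treats automata holding one arm, and Section 4 those holding several. Section 5 draws conclusions.

## 2 State of the art

### 2.1 Denumerable-armed bandits

We describe an arm by its failure probability $q=1-p\in(0,1)$. These probabilities are i.i.d., with distribution function $F$, mean $\bar q$ and essential infimum $q_*$. If $a_t$ is the arm played at time $t$, the regret is
$$R_N=\mathbb E\sum_{t=1}^N(q_{a_t}-q_*).$$
We call $F$ *easy* if $q_*=0$. In that case $R_N$ is the expected number of failures. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors.

For uniform $F$ and known $N$, Berry *et al.* (1997) placed the optimal regret asymptotically between $\sqrt{2N}$ and $2\sqrt N$. The two-target algorithm of Bonald & Proutière (2013) approaches $\sqrt{2N}$. Its anytime version, whose targets grow with $t$, approaches $2\sqrt N$. Wang, Audibert & Munos (2008), Chan & Hu (2018) and Bayati *et al.* (2020) treat more general rewards and tails $F(x)\asymp x^\beta$. All these algorithms use counters whose range grows with the horizon.

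### 2.2 Bandits with finite memory

Switching arms after a run of failures goes back to Robbins (1956). Herschkorn, Peköz & Ross (1996) used such runs, with infinitely many arms, to optimize the long-run average reward.

With finitely many arms, a fixed automaton in general has linear regret (Cover & Hellman (1970); Liu & Halpern (2020)). Positive results for small memory allow other resources. Liau *et al.* (2018) and Chaudhuri & Kalyanakrishnan (2020) store a bounded number of unbounded counters. Lyu & Huang (2026) use one bit for Lipschitz bandits, with free access to time indices. Neither resource is available in our model.

**Definition.** An *automaton* has $S$ states, an initial state, and $h$ slots, each initially holding a fresh arm. Each state designates a slot, whose arm is played. The automaton then chooses its next state, a permutation of the slots, and a set of slots to refill with fresh arms. This choice may be random, but its law depends only on the current state and the reward just received. Discarded arms are lost.

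A slot only gives access to its arm. It carries no statistics and no readable label.

The **$k$-failure strategy** discards its arm after $k$ successive failures. It has one slot and $k$ states.

## 3 Automata Holding One Arm

For $k\ge0$, put
$$f_k(q)=\frac1{1/N+q^k},\qquad r_k=\frac{\int q f_k\,dF}{\int f_k\,dF}.$$

**Theorem 1: the $k$-failure strategies suffice.** *Let $F$ be easy. For $k\geq 1$, the $k$-failure strategy has regret $\asymp Nr_k$. For every one-slot automaton with $S$ states there is $c>0$, depending on the automaton and on $F$, such that for all $N$,*
$$R_N\ \ge\ c\min_{1\le k\le S}R_N(k\text{-failure}).$$

The proof uses spanning-tree formulas, a tool applied to finite-memory estimation by Leighton & Rivest (1986).

**Proof:**

**Step 1: reduction to a single arm.** Let $\tau_s\le\infty$ be the number of plays given to an arm first played in state $s$. Put $M_s(q,n)=\mathbb E_q\min(\tau_s,n)$. Let $\nu_s$ be the expected number of arms first played in state $s$ at a time at most $n$.

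For each arm started by time $n$, consider its first $\min(\tau,n)$ plays. These plays include steps $1,\dots,n$, and all occur by step $2n-1$. A fresh arm is independent of the past, so
$$n\le\sum_s\nu_s\int M_s(q,n)\,dF\le2n,\qquad R_n\le\sum_s\nu_s\int qM_s(q,n)\,dF\le R_{2n-1}.$$

Set $\rho_s=\int qM_s(q,N)\,dF\big/\int M_s(q,N)\,dF$. Taking $n=\lceil N/2\rceil$ and using $M_s(q,n)\le M_s(q,N)\le2M_s(q,n)$ gives
$$R_N\ge\tfrac N4\min_s\rho_s,\tag1$$
where $s$ ranges over the states in which an arm can start. If all arms start in the same state $s$, taking $n=N$ also gives $R_N\le2N\rho_s$.

For the $k$-failure strategy, $\mathbb E_q\tau\le kq^{-k}$ and $P_q(\tau\le t)\le tq^k$. Hence $M(q,N)\asymp\min(N,q^{-k})\asymp f_k(q)$, which proves the first claim.

**Step 2: the possible shapes of $M_s$.** Fix $s$. For $0<\lambda\le1$ let
$$T(q,\lambda)=\mathbb E_q\sum_{t=1}^{\tau_s}(1+\lambda)^{-t}.$$
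Then $M_s(q,N)/e\le T(q,1/N)\le M_s(q,N)$.

Let $B(i,j)$ be the probability of moving from state $i$ to state $j$ while keeping the arm. Then $T$ is coordinate $s$ of $((1+\lambda)I-B)^{-1}\mathbf 1$. The matrix being inverted is the reduced Laplacian of a directed graph with an extra root. Its edge weights are $B(i,j)$ for $i\neq j$, and $\lambda+1-\sum_jB(i,j)$ from $i$ to the root. Each weight is a linear form in $(p,q,\lambda)$ with nonnegative coefficients.

By the all-minors matrix-tree theorem (Chaiken (1982)), the determinant of this matrix is a sum of products of $S$ edge weights. Each entry of its adjugate is a sum of products of $S-1$ edge weights. Thus $T$ is a ratio of polynomials in $(p,q,\lambda)$ with nonnegative coefficients and degree at most $S$.

Restrict to $q\le1/2$ and write $\lambda=q^u$ with $u\ge0$. Each polynomial is $\asymp q^{\min(i+ju)}$, where the minimum is over its monomials $p^lq^i\lambda^j$. Therefore, uniformly in $q$ and $u$,
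$$T(q,q^u)\asymp q^{-\varphi(u)}.$$
Here $\varphi$ is continuous and piecewise affine, with integer slopes and intercepts, and it is affine on $[S,\infty)$. Also $\varphi(0)=0$, since $1/2\le T(q,1)\le1$.

Now $T$ is nonincreasing in $\lambda$, while $\lambda T=1-\mathbb E_q(1+\lambda)^{-\tau_s}$ is nondecreasing. Letting $q\to0$ shows that $\varphi(u)$ and $u-\varphi(u)$ are nondecreasing. So every slope is $0$ or $1$, and consequently every breakpoint is an integer.

Let $K=\{0,\dots,S\}$ and $a_k=k-\varphi(k)\ge0$. If the last slope is $1$, add $\infty$ to $K$, with $a_\infty=a_S$ and $f_\infty=N$. Then
$$\varphi(u)=\max_{k\in K}\big(\min(u,k)-a_k\big).$$
Indeed, each term is at most $\varphi(u)$ by the two monotonicity properties. On $[k,k+1]\subset[0,S]$, term $k$ or term $k+1$ gives equality. Beyond $S$, term $S$ or term $\infty$ does. Hence
$$M_s(q,N)\asymp\sum_{k\in K}q^{a_k}f_k(q)\qquad(q\le1/2).\tag2$$

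**Step 3: the factors $q^{a_k}$ do not help.** Let $r=\min_{1\le k\le S}r_k\le1$ and $C=\int qM_s(q,N)\,dF\ge\bar q$. By (1) it suffices to prove $\rho_s\gtrsim r$.

If $\infty\in K$, then (2) gives $C\gtrsim N$. Since $M_s\le N$, we get $\rho_s\gtrsim1$.

Otherwise, let $k\in K$. We have $r_k\ge r$; for $k=0$ this holds because $r_0=\bar q\ge r_1$. Since $\int(q-r_k)f_k\,dF=0$ and $(q-r_k)(q^{a_k}-r_k^{a_k})\ge0$,
$$r\int q^{a_k}f_k\,dF\le\int q^{a_k+1}f_k\,dF\lesssim C+2^S\lesssim C.$$
The middle inequality uses (2) for $q\le1/2$, and $f_k\le2^S$ for $q>1/2$.

Sum over $k$, apply (2), and add $\int_{q>1/2}M_s\,dF\le2C$. This gives $r\int M_s\,dF\lesssim C$. □

**Corollary: power-law tails.** *Suppose $F(x)\asymp x^\beta$ on $(0,1]$, with $\beta>0$. The regret of the $k$-failure strategy has the following order.*

| $k<\beta$ | $k=\beta$ | $\beta<k<\beta+1$ | $k=\beta+1$ | $k>\beta+1$ |
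|---|---|---|---|---|
| $N$ | $N/\log N$ | $N^{\beta/k}$ | $N^{\beta/(\beta+1)}\log N$ | $N^{1-1/k}$ |

*If $\beta$ is an integer, the best order for a one-slot automaton is $N^{\beta/(\beta+1)}\log N$. Otherwise it is $N^\alpha$, where*
$$\alpha=\min\Big(\frac\beta{\lceil\beta\rceil},\frac{\lceil\beta\rceil}{\lceil\beta\rceil+1}\Big)>\frac\beta{\beta+1}.$$

**Proof:** For a small enough fixed $b>0$, the interval $(b^{i+1},b^i]$ has mass $\asymp b^{i\beta}$. Both $f_k$ and $qf_k$ vary by bounded factors on it, so we may replace $dF$ by $q^{\beta-1}dq$.

The integral $\int_0^1q^{\gamma-1}f_k\,dq$ has order $1$, $\log N$ or $N^{1-\gamma/k}$ according as $k<\gamma$, $k=\gamma$ or $k>\gamma$. Take $\gamma=\beta$ and $\gamma=\beta+1$, and apply Theorem 1. □

For uniform $F$, the values $k=1,2,3$ thus give $N/\log N$, $\sqrt N\log N$ and $N^{2/3}$.

## 4 Automata Holding Several Arms

We now hold an *incumbent* and a *challenger*. This arrangement is familiar from streaming algorithms (Assadi & Wang (2020)), where it is run with counters. In a *duel*, the two arms are played until one fails, and that arm loses. A duel costs exactly one failure, however long it lasts.

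### 4.1 The easy setting: the optimal rate

> Repeat the following round, each time with a fresh challenger.
> 1. Play the incumbent until it fails.
> 2. Play duels, alternating the two arms and starting each duel with the challenger.
> 3. As soon as the challenger loses a duel, discard it. If it wins $k$ duels, it replaces the incumbent. Either event ends the round.

*Table 2: The $k$-DUEL automaton. It is deterministic, with two slots and $2k+1$ states.*

Define
$$\Phi_N=\inf_{z>0}\Big(Nz+\frac1{F(z)}\Big).$$

**Theorem 2: two slots give the optimal rate.** *Assume one of the following:*

- *(a) $F(2x)\le DF(x)$ for all $x>0$, and $2^k\ge60D^2k^{\log_2D}$;*
- *(b) $F(x)=x^\beta$ on $[0,1]$, and $k\ge2\beta+1$.*

*Then $k$-DUEL satisfies $R_N\le(k+1)3^{k+1}\Phi_N$ for all $N$. Every strategy, even one with unlimited memory that knows $F$ and $N$, satisfies $R_N\ge\bar q\,\Phi_N/4$.*

In particular, the seven-state automaton 3-DUEL has regret $O(\sqrt N)$ for uniform $F$. The same automaton has the optimal order $N^{\beta/(\beta+1)}$ for every $F(x)=x^\beta$ with $\beta\le1$. At $\beta=1/2$ this is $N^{1/3}$, whereas no one-slot automaton does better than $N^{1/2}$.

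**Proof:** Let $Q_j$ be the incumbent's failure probability in round $j$. A challenger $x$ wins a duel against an incumbent $q$ with probability
$$w(x)=\Big(1+\frac{x}{(1-x)q}\Big)^{-1}.$$
So $(Q_j)$ is a Markov chain, whose drift at $q$ is $\int(x-q)w(x)^k\,dF(x)$.

**Step 1: $(Q_j)$ is a supermartingale.** Assume (a), which forces $k\ge2$. For $x\le q/k$ we have $w^k\ge e^{-2}$ and $q-x\ge q/2$. Also $F(q/k)\ge F(q)/(Dk^{\log_2D})$. The negative part of the drift is therefore at least
$$\frac{qF(q)}{2e^2Dk^{\log_2D}}.$$

For $i\ge0$, the interval $(2^iq,2^{i+1}q]$ has mass at most $D^{i+1}F(q)$. On it, $w\le(1+2^i)^{-1}\le2^{-1-i/2}$. Since $2^{k/2}\ge4D$, the positive part of the drift is at most
$$qF(q)\,2^{-k}\sum_{i\ge0}(2D)^{i+1}2^{-ik/2}\le4D\,2^{-k}qF(q).$$
As $8e^2<60$, the drift is nonpositive.

Assume (b), and put $u=x/q$. The function
$$\xi(u)=(1+u)\,w(qu)=1-\frac{qu^2}{1+(1-q)u},$$
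extended by $0$ for $u\ge1/q$, is nonnegative and nonincreasing. The drift is a positive multiple of
$$\int_0^\infty\frac{(u-1)u^{\beta-1}}{(1+u)^k}\,\xi(u)^k\,du\le\xi(1)^k\int_0^\infty\frac{(u-1)u^{\beta-1}}{(1+u)^k}\,du.$$
The density proportional to $u^{\beta-1}(1+u)^{-k}$ has mean $\beta/(k-\beta-1)\le1$. So the last integral is nonpositive.

**Step 2: few rounds are played.** If $z>1/2$, then $R_N\le N\le2Nz$. So fix $z\le1/2$.

When $Q_j>z$, a challenger $x\le z$ has $w(x)\ge1/3$. Hence $Q_{j+1}\le z$ with probability at least $3^{-k}F(z)$.

Let an excursion begin when $Q_j>2z$ and end when next $Q_j\le z$. Its expected length is at most $3^k/F(z)$. Once it ends, another begins with probability at most $1/2$, by the maximal inequality for nonnegative supermartingales. Over all time, the expected number of rounds with $Q_j>2z$ is thus at most $2\cdot3^k/F(z)$.

Now consider the rounds with $Q_j\le2z$ begun by time $N$. Each, except possibly the last, contains a failure by time $N$ of an arm with $q\le2z$. Their expected number is therefore at most $1+2zN$.

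Every round contains at most $k+1$ failures, so
$$R_N\le(k+1)\big(1+2zN+2\cdot3^k/F(z)\big).$$
This gives the upper bound.

**Step 3: no strategy does better.** This is the standard argument (compare Berry *et al.* (1997) and Wang *et al.* (2008)).

Let $J$ be the expected number of arms tried. First plays alone give $R_N\ge\bar qJ$. In expectation, arms with $q>z$ receive at most $R_N/z$ plays, and the others at most $NF(z)J$. Thus
$$N\le R_N/z+NF(z)R_N/\bar q.$$
Taking $z=2R_N/N$ yields $1/F(z)\le2R_N/\bar q$. Hence $\Phi_N\le4R_N/\bar q$. □

### 4.2 The easy setting: the constant

**Theorem 3: the constant 2 is approached.** *Let $F$ be uniform on $[0,1]$. For every $\eta>0$ there is a two-slot automaton with*
$$R_N\le(2+\eta)\sqrt N+O(\log N).$$

Ideally, an incumbent $q$ is kept until time $q^{-2}$. If it is then replaced by an arm $x=uq$, the new arm should be kept for $x^{-2}-q^{-2}=(1-u^2)x^{-2}$ steps. An automaton can store neither $x$ nor $q$. But duels estimate the ratio $u$, and two nearby failures of the new arm occur at a rate proportional to $x^2$.

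Table 3 combines these two facts. Its two-stage test is modelled on that of Bonald & Proutière (2013), with the incumbent in place of numerical targets.

In a *duel of weight $\omega$*, each step plays the incumbent with probability $\omega/(\omega+1)$ and the challenger otherwise. The challenger wins with probability $\omega/(\omega+u)$.

> Repeat the following cycle.
> 1. **Search.** Give a fresh challenger one duel of weight $L$. If it wins, play $L$ duels of weight 1, and accept it if it loses fewer than $L/2$ of them. Continue until a challenger is accepted.
> 2. **Measurement.** Play $L$ further duels of weight 1, and let $B$ be the number lost by the challenger. Set $\hat u=\min(1,B/(L-B))$ and $m=\max(1,\lceil L(1-\hat u^2)\rceil)$. The challenger becomes the incumbent.
> 3. **Exploitation.** Play the incumbent for $m$ *ticks*. In a tick, wait for a failure, then play at most $L$ more times. A failure among these plays ends the tick at once. Otherwise, go back to waiting.

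*Table 3: An automaton with two slots and $O(L^2)$ states, for a fixed integer $L$.*

**Proof:** Throughout, $L$ is large and $C_L$ denotes constants depending only on $L$. The symbol $o(1)$ refers to $L\to\infty$, uniformly in all other variables. Consider one cycle starting with incumbent $q$.

**Step 1: the search costs about $1/q$.** A challenger with ratio $u$ is accepted with probability
$$a(u)=\frac L{L+u}\,P\Big(\mathrm{Bin}\big(L,\tfrac u{1+u}\big)<\tfrac L2\Big).$$
This function is nonincreasing, and it tends to $1$ for $u<1$.

For $u\ge1$, put $t=(u-1)/(u+1)$. Chernoff's bound gives $a(u)\le(1-t^2)^{L/2}$. Since $(u^2-1)^2\le256\,t^2(1-t^2)^{-4}$, we obtain
$$\int_1^\infty u\,a(u)\,du=o(1),\qquad\sup_{u\ge1}a(u)(u^2-1)^2=O(1/L).\tag3$$

In particular $I=\int_0^{1/q}a(u)\,du=1+o(1)$. Write $x=qU$ for the accepted arm. Then $U$ has density $g=a\,\mathbf 1_{u<1/q}/I\le2a$, and $\mathbb EU=1/2+o(1)$.

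A fresh challenger is accepted with probability $qI$. It wins its first duel with probability $\int_0^1\frac{Lq}{Lq+y}\,dy\le\sqrt{Lq}$. By Wald's identity, the expected number $c(q)$ of failures in the search and measurement phases satisfies
$$\frac1{2q}\le c(q)\le\frac{1+L\sqrt{Lq}}{qI}+L\le\frac{1+o(1)}q+\frac{C_L}{\sqrt q}.\tag4$$

**Step 2: exploitation has the right length.** Condition on $U=u$, and let $\sigma=1-(1-x)^L$. Then $1/(Lx)\le1/\sigma\le1+1/(Lx)$. A tick contains $1+1/\sigma$ failures on average. By Wald's identity its mean length $\mu$ satisfies
$$1/L\le x^2\mu\le1/L+2x.$$

At any point of a tick, the mean remaining length is at most $\mu$. Indeed, the next failure either ends the tick or has the same effect as in a new tick. So the tick length $\tau$ satisfies
$$\mathbb E\tau^2\le2\sum_{j\ge0}\mathbb E(\tau-j)_+\le2\mu^2,$$
and its variance is at most $\mu^2$. A union bound over pairs of nearby failures gives $P(\tau\le y)\le Lx^2y$.

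Let $\ell$ be the length of the exploitation phase, and put $Z=x^2\ell+U^2$. The ideal value of $Z$ is $1$. Since $1\le m\le L$,
$$\mathbb E[Z\mid u]\le1+u^2+2Lqu,\qquad P(Z<v^2\mid u)\le Lv^2.\tag5$$

Next, decompose
$$Z-1=x^2(\ell-m\mu)+m\big(x^2\mu-\tfrac1L\big)+\big(\tfrac mL-1+\hat u^2\big)+\big(\min(u,1)^2-\hat u^2\big)+(u^2-1)_+.$$
The first four terms have conditional root mean squares at most $\sqrt L(1/L+2x)$, $2Lx$, $1/L$ and $4/\sqrt L$. For the fourth, the map $y\mapsto\min(1,y/(1-y))^2$ is 8-Lipschitz, and $B/L$ has variance at most $1/(4L)$. Therefore
$$\mathbb E[(Z-1)^2\mid u]^{1/2}\le6/\sqrt L+4Lqu+(u^2-1)_+.\tag6$$
Together with (3), this gives
$$\delta:=\sup_u\,g(u)\,\mathbb E[(Z-1)^2\mid u]\le O(1/L)+C_Lq^2.\tag7$$

**Step 3: a potential function.** For an integer $n$, the number of exploitation steps remaining, define
$$W(q,n)=2\sqrt{q^{-2}+n}-1/q\quad(n>0),\qquad W(q,n)=0\quad(n\le0).$$
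Note that $W\ge0$. Fix $n>0$, and set
$$H=\sqrt{q^{-2}+n},\qquad Y=x\min(\ell,n)+W(x,n-\ell).$$
We claim that
$$\mathbb EY\le2H-\frac{2-o(1)}q+C_L.\tag8$$

Put $v=xH$ and $\kappa=1/(qH)<1$. Then $U=\kappa v$, and $\ell<n$ exactly when $Z<v^2$. Direct substitution gives
$$Y-2H=-U/q+H\big((v-2)\mathbf 1_{Z\ge v^2}+\chi\big),\qquad\chi=\frac{Z-1+2\sqrt{1+v^2-Z}-2v}{v}\,\mathbf 1_{Z<v^2}.$$
Write $P_v$ and $\mathbb E_v$ for conditioning on $U=\kappa v$. A change of variable yields
$$q\,\mathbb E[Y-2H]=-\mathbb EU+\int_0^\infty g(\kappa v)\Big((v-2)P_v(Z\ge v^2)+\mathbb E_v\chi\Big)\,dv.\tag9$$

Chebyshev's inequality gives
$$e(v):=g(\kappa v)\,P_v\big(|Z-1|\ge|v^2-1|\big)\le\min\big(2,\ \delta/(v^2-1)^2\big).$$
It follows that $\int_0^\infty(v+2)e(v)\,dv=O(\sqrt\delta)$. We now bound the integral in (9) in three parts.

*The term containing $v-2$.* Replacing $P_v(Z\ge v^2)$ by $\mathbf 1_{v<1}$ changes it by at most $\int(v+2)e(v)\,dv$. For $v<1$ we have $g(\kappa v)\ge a(v)/I$. So this term is at most
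$$\int_0^1(v-2)\,dv+o(1)+O(\sqrt\delta)=-\tfrac32+o(1)+O(\sqrt\delta).$$

*The term $\chi$, for $v<1$.* On the event $Z<v^2$, put $y=\sqrt{1-Z}$. Then $\chi\le(2y-y^2)/v\le1/v$. Use (5) on $(0,1/L)$, the bound $e(v)\le2\delta$ on $(1/L,1/2)$, and the integral bound for $e$ on $(1/2,1)$. The contribution is at most
$$1/L+2\delta\log L+O(\sqrt\delta).$$

*The term $\chi$, for $v\ge1$.* On the event $Z<v^2$, concavity gives $\sqrt{1+v^2-Z}\le v+(1-Z)/(2v)$. Hence
$$\chi\le(Z-1)(v-1)/v^2.$$
This also holds when $Z\ge v^2$, since the right side is then nonnegative. By (5) and (6), the contribution is at most
$$\int_0^\infty g(u)\big(\mathbb E[Z\mid u]-1\big)_+\frac{du}u\le4Lq+2\int_0^1\min\Big(u,\frac6{u\sqrt L}\Big)du+2\int_1^\infty u\,a(u)\,du.$$
The right side is $4Lq+o(1)$.

By (7), the three parts add up to at most $-3/2+o(1)+C_Lq$. As $\mathbb EU=1/2+o(1)$, the claim (8) follows.

**Step 4: summing over cycles.** Adding (4) and (8) gives
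$$c(q)+\mathbb EY\le W(q,n)+o(1)/q+C_L/\sqrt q.$$
Let $0<\gamma<1$. Fix $L$ so large that this $o(1)$ is at most $\gamma/4$ and $\mathbb EU\le2/3$. There is a constant $C$ such that $C_L/\sqrt q\le\gamma/(4q)+Cq$ on $(0,1)$. Since $\gamma/(2q)\le\gamma c(q)$, we get
$$(1-\gamma)\big(c(q)+\mathbb E[x\min(\ell,n)]\big)+\mathbb EW(x,n-\ell)\le W(q,n)+Cq.\tag{10}$$
By Wald's identity, the quantity multiplied by $1-\gamma$ is the expected number of failures in the cycle, with exploitation cut off after $n$ steps.

Run the automaton until its $N$-th exploitation step, which comes no earlier than time $N$. Let $Q_0,Q_1,\dots$ be the successive incumbents. Since $\mathbb EU\le2/3$, we have $\sum_i\mathbb E[Q_i\mid Q_0]\le3$. Telescoping (10) bounds the expected number of failures, given $Q_0$, by
$$\frac{W(Q_0,N)+3C}{1-\gamma}\le\frac{2\sqrt N+1/Q_0+3C}{1-\gamma}.$$
The number of failures by time $N$ is also at most $N$, and $\mathbb E\min(1/Q_0,N)=1+\log N$. Therefore
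$$R_N\le\frac{2\sqrt N+\log N+1+3C}{1-\gamma}.$$
It remains to choose $\gamma$ with $2/(1-\gamma)\le2+\eta$. □

### 4.3 The difficult setting

The preceding automata measure time by the rare failures of good arms. When failures are never rare, the obstruction known for finitely many arms (Section 2.2) returns.

**Theorem 4: the difficult setting.** *Suppose $q_*>0$ and $F$ has no atom at $q_*$. Then every automaton, with any number of slots, has $\liminf R_N/N>0$.*

**Proof:** By recording the slot permutation in the state, we may assume that slots are never permuted. Choose $d>0$ with $\theta=P(q>q_*+d)>0$, and call an arm *bad* if $q>q_*+d$. Any other arm gives each reward with probability at least $\pi_0=\min(q_*,1-q_*-d)>0$. Let $\pi_1$ be the smallest positive transition probability of the automaton.

Call a state *live* if some possible sequence of rewards and transitions from it refills a slot and later plays that slot. A shortest such sequence has at most $2S$ plays.

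Suppose that, at some time, a state that is not live is reached with positive probability. On that event, only finitely many arms, all already drawn, are ever played again. Almost surely they all have $q>q_*$, so the regret is linear.

Otherwise the state is always live. Condition on the past and on the arms held. With probability $\theta^{2Sh}$, the next $2Sh$ fresh arms are all bad. Given this, with probability at least $(\pi_0\pi_1)^{2S}$ the automaton follows a shortest sequence until it plays a bad arm. That happens by the end of the sequence at the latest. So every block of $2S$ steps adds at least $d\,\theta^{2Sh}(\pi_0\pi_1)^{2S}$ to the regret. □

## 5 Conclusion

For a player with bounded memory and no clock, the results give the following recommendations.

- With room for one arm in the easy setting, use a $k$-failure strategy that counts successive failures. For uniform reward probabilities, take $k=2$.
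- With room for two arms, use $k$-DUEL. Under the doubling condition, further memory and knowledge of the horizon can improve the regret only by a constant factor.
- In the difficult setting, no fixed automaton has sublinear regret, so a clock or a growing memory is needed.

The constants in Theorem 2 have not been optimized, and the remainder in Theorem 3 depends on $\eta$. We do not know how many states are necessary for the constant $2+\eta$. Nor do we know whether a single automaton can have the optimal order for all tails $x^\beta$ at once, since the number of states in $k$-DUEL grows with $\beta$.

## References

ASSADI S. & WANG C. (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *STOC*.

BAYATI M., HAMIDI N., JOHARI R. & KHOSRAVI K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

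BERRY D. A., CHEN R. W., ZAME A., HEATH D. C. & SHEPP L. A. (1997). Bandit problems with infinitely many arms. *Ann. Statist.*, **25**(5), 2103–2116.

BONALD T. & PROUTIÈRE A. (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards. In *NIPS*, 2184–2192.

CHAIKEN S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, **3**, 319–329.

CHAN H. P. & HU S. (2018). Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

CHAUDHURI A. R. & KALYANAKRISHNAN S. (2020). Regret minimisation in multi-armed bandits using bounded arm memory. In *AAAI*.

COVER T. M. & HELLMAN M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inform. Theory*, **16**, 185–195.

HERSCHKORN S. J., PEKÖZ E. & ROSS S. M. (1996). Policies without memory for the infinite-armed Bernoulli bandit under the average-reward criterion. *Probab. Engrg. Inform. Sci.*, **10**, 21–28.

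LEIGHTON F. T. & RIVEST R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inform. Theory*, **32**, 733–742.

LIAU D., PRICE E., SONG Z. & YANG G. (2018). Stochastic multi-armed bandits in constant space. In *AISTATS*. arXiv:1712.09007.

LIU X. & HALPERN J. Y. (2020). Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. arXiv:2006.16950.

LYU Z. & HUANG Z. (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.

ROBBINS H. (1956). A sequential decision problem with a finite memory. *Proc. Nat. Acad. Sci. USA*, **42**, 920–923.

TEYTAUD O., GELLY S. & SEBAG M. (2007). Anytime many-armed bandits. In *CAP07*.

WANG Y., AUDIBERT J.-Y. & MUNOS R. (2008). Algorithms for infinitely many-armed bandits. In *NIPS*, 1729–1736.
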